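# Kernel Optimization from Exact Comparisons is Nearly as Fast as from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based optimization, the learner never observes the objective and is only told which of two points is better. For objectives in a reproducing kernel Hilbert space, regret is well understood under exact function values and under logistic comparison noise. Neither theory covers exact comparisons, which carry no information about the size of a difference. We show that, for every continuous kernel on a compact domain, exact comparisons match the best deterministic algorithm that sees function values, up to logarithmic factors in the number of queries and a constant factor in the accuracy. The bound does not depend on the size of the domain. In particular, a linear function can be approximately minimized over an arbitrary compact subset of $\mathbb R^D$ with a number of comparisons nearly linear in $D$, where earlier bounds were quadratic. For Matérn kernels of any smoothness $\nu$ on $[0,1]^d$, we determine both minimax rates up to constants. The simple regret after $T$ comparisons is $\Theta(T^{-\nu/d})$, as it is with function values. The cumulative regret is $\Theta(T^{d/(\nu+d)})$, which is polynomially larger than with function values.

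## 1 Introduction

Preference-based optimization is a derivative-free approach to black-box problems in which candidates can be compared but not scored [6]. It arises in learning from human feedback [10], interactive database search [14] and combinatorial optimization [4]. The task is

$$
\underset{x\in X}{\text{minimize}}\quad f(x), \tag{1}
$$

where a query consists of two points of $X$ and the answer names the better one. We study (1) when $f$ lies in a reproducing kernel Hilbert space (RKHS) and the answers are exact.

With exact function values, the rates are known. For the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, Bull [3] proved that the minimax simple regret has order $T^{-\nu/d}$. Vakili [16] asked for the corresponding cumulative regret. It is at most $T^{1-\nu/d}$ up to logarithms when $\nu<d$, and it is bounded when $\nu\ge d$ [7, 11].

With logistic comparison noise, cumulative regret bounds of the same order as for noisy function values are available [10]. These results use the fact that the probability of winning a comparison determines the difference of the two values. Exact answers remove this information, since they are unchanged by any increasing transformation of $f$. The noise-free problem is therefore not a special case of the noisy one.

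Existing results for exact comparisons have other restrictions. In [8], the objective is strongly convex. The rank-based methods of [12, 13] handle multimodal objectives, but their guarantees do not give the rate $T^{-\nu/d}$ for high smoothness. For linear objectives in $\mathbb R^D$, the method of [14] needs only $\tilde O(D)$ comparisons, but it queries artificial points outside $X$.

When only points of $X$ may be compared, the main tool is the inference dimension of Kane, Lovett, Moran and Zhang [9]. One sorts a random sample and discards a constant fraction of the candidates, so the resulting bounds contain the logarithm of the number of candidates [4, 21]. This logarithm can itself be of order $D$. For minimizing a linear function over an arbitrary subset of $\{0,1\}^D$, Cohen-Addad et al. [4] obtain $\tilde O(D^2)$ comparisons, and $O(DW\log(DW))$ when the weights are integers bounded by $W$.

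To our knowledge, two questions have remained unanswered. *Can exact comparisons replace function values for an arbitrary kernel and domain? What are the minimax simple and cumulative regrets for the Matérn family?* We answer both.

- **Every kernel.** Suppose a deterministic algorithm reaches accuracy $\epsilon$ on the unit ball of the RKHS with $n$ function values. Then our algorithm reaches accuracy $O(\epsilon)$ with $O(nJ^2\log(2nJ))$ comparisons, where $J=\lceil\log_2(1/\epsilon)\rceil$. For the problem of [4], our algorithm uses $O(D\log^3(2DW))$ comparisons.
- **Matérn kernels.** For all $\nu>0$ and $d\ge1$, the minimax simple regret is $\Theta(T^{-\nu/d})$ and the minimax cumulative regret is $\Theta(T^{d/(\nu+d)})$. No logarithmic factor is lost.

Section 2 describes the model and the algorithm. Section 3 gives the bound for general kernels, Section 4 treats Matérn kernels, and Section 5 concludes. Complete proofs are in the appendices.

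## 2 Background

### 2.1 Kernels

Let $k$ be a kernel on $X$ with RKHS $\mathcal H$. Write $\varphi(x)=k(\cdot,x)$, so that $f(x)=\langle f,\varphi(x)\rangle$. A finite set $Y\subset X$ is an *$\epsilon$-net* if every $\varphi(x)$ is within distance $\epsilon$ of some $\varphi(y)$ with $y\in Y$.

The squared exponential (SE) kernel is $\exp(-\|x-x'\|^2/2l^2)$. The Matérn kernel has unit variance and spectral density proportional to $(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$. Both are considered on $[0,1]^d$.

### 2.2 Comparisons and the Algorithm

In round $t$, the learner chooses $x_t,x_t'\in X$ and is told which has the smaller value. Ties may be broken arbitrarily.

For a finite family $G=(g_1,\dots,g_m)$ in $\mathcal H$, define

$$
Z(G)=\Big\{\sum_i c_ig_i+r:\ |c_i|\le1,\ \|r\|\le1\Big\},\qquad
\|v\|_G=\min\{s\ge0:v\in sZ(G)\}. \tag{2}
$$

The algorithm works in passes. Each pass has a scale $\epsilon$ and uses the features $\varphi_\epsilon=\varphi/\epsilon$. It maintains a list $z_0,\dots,z_m$ with $f(z_0)\le\dots\le f(z_m)$. The *edges* of the list are the vectors $g_i=\varphi_\epsilon(z_i)-\varphi_\epsilon(z_{i-1})$, and $G$ denotes the current family of edges. We fix

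$$
\delta=1/10,\qquad \eta=10^{-3},\qquad \kappa=10^{-5}.
$$

**Algorithm 1.** The input is a finite set $Y\subset X$, in any order, and an integer $J\ge1$.

1. For $\epsilon=2^{-1},2^{-2},\dots,2^{-J}$, perform steps 2–4.
2. Start with an empty list and scan $Y$ in its current order.
3. When $x$ is scanned, look for a list member $z$ with $\|\varphi_\epsilon(x)-\varphi_\epsilon(z)\|_G\le\delta$.
   - If there is one, set $\operatorname{rep}(x)=z$.
   - Otherwise insert $x$ into the list by binary search, update $G$, and set $\operatorname{rep}(x)=x$.
4. After the scan, reorder $Y$ by the position of $\operatorname{rep}(x)$ in the final list, breaking ties arbitrarily.
5. Return the last order and its first point $\hat x$.

Only insertions use comparisons. The test in step 3 is a box-constrained convex quadratic program in kernel evaluations.

### 2.3 Additional Background

Let $f^*=\min_X f$. The simple regret of an output $\hat x$ and the cumulative regret are

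$$
s_T=f(\hat x)-f^*,\qquad R_T=\sum_{t=1}^T\Big(\frac{f(x_t)+f(x_t')}2-f^*\Big).
$$

The maximum information gain [15] with nugget $\lambda>0$ is

$$
\gamma_n(\lambda)=\sup_{x_1,\dots,x_n}\tfrac12\log\det(I+K/\lambda),\qquad K=[k(x_i,x_j)]_{i,j}.
$$

We use the following version of the critical information gain [5]:

$$
\Gamma(\epsilon)=\sup\big\{n\ge1:\ n-1\le(2/\kappa)\,\gamma_n(\kappa\epsilon^2/4)\big\}. \tag{3}
$$

It is nonincreasing in $\epsilon$. Finally, the Kolmogorov widths of the feature set are

$$
w_D=\inf_{\dim V\le D}\ \sup_{x\in X}\operatorname{dist}(\varphi(x),V),
$$

where $V$ ranges over linear subspaces of $\mathcal H$.

## 3 Regret Bound

We first collect the properties of the norm (2), then analyze one pass, and then combine the passes.

### 3.1 Assumptions and Preliminary Results

**Assumption 3.1.** The domain $X$ is compact, the kernel is continuous with $k(x,x)\le1$, and $\|f\|\le B$.

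Finite domains are included. None of our algorithms needs to know $B$.

The increments of $f$ along a sorted list are nonnegative, so their absolute values telescope. This gives the bound

$$
|f(x)-f(x')|\le\|\varphi_\epsilon(x)-\varphi_\epsilon(x')\|_G\,\big(f(z_m)-f(z_0)+B\epsilon\big), \tag{4}
$$

proved in Lemma B.1. It contains no factor that grows with the length of the list.

To control that length, we use the potential

$$
\Psi(G)=\sum_{I\subset G}\operatorname{vol}(I). \tag{5}
$$

Here $I$ ranges over subfamilies, $\operatorname{vol}(I)$ is the square root of the Gram determinant, and $\operatorname{vol}(\emptyset)=1$. This is the Wills functional [20] of the zonotope generated by $G$. Lemma B.2 shows that adding a long edge increases $\Psi$. Lemma B.3 shows that splitting an edge into two long edges either increases $\Psi$ by a fixed factor or is almost a straight subdivision.

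Drawing inferences from consecutive differences of a sorted sample goes back to [9]. The use of a nugget to bring information gain into a noise-free analysis appears in [7, 18], and [18] also uses a telescoping sum over successive record values. The determinant argument in Lemma B.2 is related to the one for barycentric spanners [1].

### 3.2 Single-Pass Bounds

Let $\Delta(x)=f(x)-\min_Yf$. An order of $Y$ is *$e$-accurate* if

$$
\Delta(x)\le2\Delta(x')+e\quad\text{whenever }x\text{ precedes }x'. \tag{6}
$$

Every order is $2B$-accurate. In an $e$-accurate order, every point up to and including a minimizer has $\Delta\le e$.

**Lemma 3.2.** A pass at scale $\epsilon$ turns an $e$-accurate order into an $(e+B\epsilon)/4$-accurate order.

**Proof Sketch for Lemma 3.2.** When $x$ is scanned, all list members precede it, so their values span at most $2\Delta(x)+e$. By (4), replacing $x$ by its representative changes its value by a tenth of this range, plus $B\epsilon/10$. The representatives are sorted exactly.

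**Lemma 3.3.** For every $f$, the list of a pass at scale $\epsilon$ has at most $\Gamma(\epsilon)$ members.

**Proof Sketch for Lemma 3.3.** Every edge has $G$-norm at most one, and new points are farther than $\delta$ from their neighbors. Nearly straight subdivisions can therefore be charged to the insertions that increase $\Psi$ by a fixed factor. Hence $\log\Psi$ grows linearly with the length of the list. The Cauchy–Schwarz inequality bounds $\log\Psi$ in terms of the information gain.

**Remark 3.4 (Why no point is discarded).** The learner cannot evaluate the right side of (4), because it does not know the range of the list. It therefore cannot tell which points are far from optimal. Scanning in an approximately correct order makes the error at each point proportional to that point's own gap, up to an additive term. All gap levels are then handled by one list.

### 3.3 Simple Regret Bound

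**Theorem 3.5.** Let $\epsilon=2^{-J}$. Algorithm 1 returns a $2B\epsilon$-accurate order after at most

$$
J\,\Gamma(\epsilon)\,\lceil\log_2\Gamma(\epsilon)\rceil
$$

comparisons. If $Y$ is an $\epsilon$-net, then $f(\hat x)-f^*\le3B\epsilon$. If $w_D<\kappa\epsilon/4$ for some $D\ge1$, the number of comparisons is $O(DJ^2\log(2DJ))$, with an absolute constant.

The widths also limit every deterministic algorithm that sees function values. This answers the first question.

**Theorem 3.6.** Suppose a deterministic algorithm using $n\ge1$ exact function values has simple regret at most $\epsilon_0\in(0,1/2]$ for all $\|f\|\le1$. Put $J_0=\lceil\log_2(1/\epsilon_0)\rceil$. Then a deterministic algorithm using $O(nJ_0^2\log(2nJ_0))$ comparisons has simple regret $O(\|f\|\epsilon_0)$ for all $f\in\mathcal H$. Both constants are absolute.

**Corollary 3.7.**

1. Let $X$ be any compact subset of the unit ball of $\mathbb R^D$ and let $f(x)=\theta^\top x$. Simple regret $3\|\theta\|2^{-J}$ is reached with $O(DJ^2\log(2DJ))$ comparisons.
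2. A linear function with integer weights in $[-W,W]$, where $W\ge1$, can be minimized exactly over any $X\subset\{0,1\}^D$ with $O(D\log^3(2DW))$ comparisons.
3. For the SE kernel, $T$ comparisons suffice for $s_T\le CB\exp(-cT^{1/(d+2)})$. Cumulative regret $O(B\log^{d+2}T)$ is also attainable. The constants depend on $d$ and $l$.

**Remark 3.8 (One logarithm is necessary).** Take linear functions on the unit sphere of $\mathbb R^D$, $D\ge2$. Then $D$ function values determine the minimizer. A deterministic algorithm with $T$ comparisons has at most $2^T$ outputs. For regret $\epsilon$, these must cover the sphere at radius $\sqrt{2\epsilon}$. Hence $T=\Omega(D\log(1/\epsilon))$ for small $\epsilon$.

## 4 Effect of the Smoothness

For Matérn kernels, all logarithmic factors can be removed. In this section and in Appendix E, constants depend only on $d$, $\nu$ and $l$. The minimax regret is the infimum, over randomized algorithms that know $T$, of the largest expected regret over $\|f\|\le B$. The upper bounds are attained deterministically.

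**Theorem 4.1.** For every $\nu>0$ and $d\ge1$, the minimax simple regret with $T$ exact comparisons is $\Theta(BT^{-\nu/d})$.

**Proof Sketch for Theorem 4.1.** On a cell of side $h$, the objective is a polynomial up to error $O(h^\nu)$. If it varies by $Ah^\nu$ there, Algorithm 1 optimizes the cell with $\operatorname{polylog}(A)$ comparisons. This is too expensive to do in every cell when $A$ is large. In that case, however, the near-optimal set is thin inside a larger cube. One coarse ordering of that cube leaves only a fraction $A^{-c}$ of its cells to be examined. We can therefore try all magnitudes of $A$ at a total cost of $O(h^{-d})$.

**Theorem 4.2.** For every $\nu>0$ and $d\ge1$, the minimax cumulative regret with $T$ exact comparisons is $\Theta(BT^{d/(\nu+d)})$. The lower bound holds even if the complete ranking of all queried points is revealed after each round.

**Proof Sketch for Theorem 4.2.** For the upper bound, run the algorithm of Theorem 4.1 and then commit to its output. For the lower bound, note that a deep well and a shallow copy of it produce the same answers. Exploring outside the well is expensive in the first case. In the second case it is necessary, because a narrow and deeper well may be hidden there.

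**Remark 4.3.** With function values, the cumulative regret is $\tilde O(T^{1-\nu/d})$ for $\nu<d$ and bounded for $\nu\ge d$ [7, 11]. Since $d/(\nu+d)>\max\{1-\nu/d,0\}$, comparisons increase the cumulative regret polynomially at every smoothness.

## 5 Conclusions

For every continuous kernel on a compact domain, exact comparisons find a near-minimizer almost as quickly as deterministic algorithms that see function values. For Matérn kernels, the loss in simple regret is only a constant factor, while the cumulative regret has a strictly larger exponent.

Our results concern query complexity. The constants are not optimized, and Algorithm 1 scans a net that may be exponentially large in the dimension. For the linear and SE kernels, we do not determine the optimal power of $\log(1/\epsilon)$.

## Appendix A: Background

The first lemma is the finite-rank argument of [17].

**Lemma A.1.** For $D\ge1$,

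$$
\gamma_n(\lambda)\le\frac D2\log\Big(1+\frac n{D\lambda}\Big)+\frac{nw_D^2}{2\lambda}.
$$

*Proof.* Fix $w>w_D$. Project the features onto a subspace of dimension at most $D$ that approximates them within $w$. This gives $K=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le D$, $\operatorname{tr}K_1\le n$ and $\operatorname{tr}K_2\le nw^2$. By concavity of $\log\det$,

$$
\log\det(I+K/\lambda)\le\log\det(I+K_1/\lambda)+\operatorname{tr}K_2/\lambda .
$$

Apply Jensen's inequality to the eigenvalues of $K_1$ and let $w\downarrow w_D$. ∎

We use two standard facts about a polynomial $P$ of degree at most $p$ on a cube $Q\subset\mathbb R^d$ of side $\rho$. First, by equivalence of norms, both $\rho\sup_Q\|\nabla P\|$ and the coefficients of $P$ in coordinates rescaled to the unit cube are at most $C_{p,d}\sup_Q|P|$. Second, the Remez inequality of Brudnyi and Ganzburg [2] states that, for every $E\subset Q$ of positive measure,

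$$
\sup_Q|P|\le\big(4d\,|Q|/|E|\big)^p\sup_E|P|. \tag{7}
$$

The Matérn RKHS on $\mathbb R^d$ has squared norm equivalent to $\int|\hat f(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega$. The RKHS on $[0,1]^d$ consists of the restrictions of these functions. Restriction does not increase the norm, and there is a linear extension that preserves it [19, Chapter 10].

**Lemma A.2.** Consider the Matérn kernel and let $p=\lceil\nu\rceil$. For each cube $Q\subset[0,1]^d$ of side $\rho$, there is a linear map $\Pi_Q$ into the polynomials of degree at most $p$ such that

$$
\sup_Q|f-\Pi_Qf|\le C_1\rho^\nu\|f\|.
$$

*Proof.* Extend $f$ and split its Fourier transform at $\|\omega\|=1/\rho$. By Cauchy–Schwarz, the high-frequency part is uniformly bounded by

$$
C\|f\|\Big(\int_{\|\omega\|>1/\rho}\|\omega\|^{-2\nu-d}d\omega\Big)^{1/2}\le C\rho^\nu\|f\|.
$$

Since $p+1>\nu$, the same argument bounds the derivatives of order $p+1$ of the low-frequency part by $C\rho^{\nu-p-1}\|f\|$. Let $\Pi_Qf$ be the degree-$p$ Taylor polynomial of the low-frequency part at a corner of $Q$. ∎

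## Appendix B: Preliminary Results

**Lemma B.1.** Inequality (4) holds for every sorted list and all $x,x'\in X$.

*Proof.* Let $s=\|\varphi_\epsilon(x)-\varphi_\epsilon(x')\|_G$. By (2),

$$
\varphi(x)-\varphi(x')=\sum_ic_i\big(\varphi(z_i)-\varphi(z_{i-1})\big)+\epsilon r
$$

with $|c_i|\le s$ and $\|r\|\le s$. Take the inner product with $f$ and use $\sum_i|f(z_i)-f(z_{i-1})|=f(z_m)-f(z_0)$. ∎

The next two lemmas concern arbitrary finite families in a Hilbert space. Write

$$
\Psi(G;v)=\sum_{I\subset G}\operatorname{vol}(I,v),\qquad
\Psi(G;u,v)=\sum_{I\subset G}\operatorname{vol}(I,u,v).
$$

Since $\operatorname{vol}(I,v)=\operatorname{vol}(I)\operatorname{dist}(v,\operatorname{span}I)$, the map $v\mapsto\Psi(G;v)$ is a seminorm. Moreover, $\Psi(G\cup\{v\})=\Psi(G)+\Psi(G;v)$.

Let $I$ be linearly independent and write $v=\sum_{g\in I}c_gg+r$ with $r\perp\operatorname{span}I$. Then

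$$
\|r\|\operatorname{vol}(I)=\operatorname{vol}(I,v),\qquad
|c_g|\operatorname{vol}(I)\le\operatorname{vol}(I\setminus g,v). \tag{8}
$$

To see the inequality, let $\pi$ be the projection onto the orthogonal complement of $\operatorname{span}(I\setminus g)$. The sum $\pi v=c_g\pi g+r$ is orthogonal, so $|c_g|\|\pi g\|\le\|\pi v\|$. Now multiply by $\operatorname{vol}(I\setminus g)$.

**Lemma B.2.** For every $v$, we have $\|v\|_G\le\Psi(G;v)/\Psi(G)$.

*Proof.* Average the above decompositions of $v$ over the independent subfamilies $I\subset G$, including the empty one, with weights $\operatorname{vol}(I)/\Psi(G)$. These weights sum to one. By (8), the averaged coefficient of $g$ has absolute value at most

$$
\frac1{\Psi(G)}\sum_{I\ni g}\operatorname{vol}(I\setminus g,v)\le\frac{\Psi(G;v)}{\Psi(G)}.
$$

The first identity in (8) gives the same bound for the norm of the averaged remainder. ∎

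**Lemma B.3.** Let $G=F\cup\{g\}$ and $G'=F\cup\{u,v\}$, where $g=u+v$. Then $Z(G)\subset Z(G')$ and $\Psi(G')\ge\Psi(G)$. If also $\|u\|_G>\delta$ and $\Psi(G')\le(1+\eta)\Psi(G)$, then

$$
\|u\|_G+\|v\|_G\le\|g\|_G+\delta/4. \tag{9}
$$

*Proof.* The inclusion follows from $cg=cu+cv$. Put $N(\cdot)=\Psi(F;\cdot)$ and $M=\Psi(F;u,v)$. Adding one vector of a family to another preserves volume, so $M=\Psi(F;g,u)$. Expanding (5) gives

$$
\Psi(G')-\Psi(G)=\big[N(u)+N(v)-N(g)\big]+M. \tag{10}
$$

Both terms on the right are nonnegative, which proves monotonicity.

Now assume the two additional conditions. By Lemma B.2 and (10),

$$
\delta\Psi(G)<\Psi(G;u)=N(u)+M\le N(g)+\eta\Psi(G).
$$

Thus $N(g)>(\delta-\eta)\Psi(G)>0$. With $\beta=\eta/(\delta-\eta)=1/99$, equation (10) yields

$$
M\le\beta N(g),\qquad N(u)+N(v)\le(1+\beta)N(g). \tag{11}
$$

For each $I\subset F$ such that $(I,g)$ is independent, decompose $u$ with respect to $(I,g)$ as in (8). If $t_I$ is the coefficient of $g$ in $u$, then $1-t_I$ is its coefficient in $v$. Average with weights $\operatorname{vol}(I,g)/N(g)$ to obtain

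$$
u=tg+\sum_{h\in F}c_hh+r.
$$

By (8),

$$
|t|\le\frac{N(u)}{N(g)},\qquad |1-t|\le\frac{N(v)}{N(g)},\qquad
|c_h|\le\frac M{N(g)},\qquad\|r\|\le\frac M{N(g)}.
$$

By (11), $|t|+|1-t|\le1+\beta$, so $t$ is within $\beta/2$ of some $t_0\in[0,1]$. It follows that $\|u-t_0g\|_G\le\beta$. Since $v-(1-t_0)g=-(u-t_0g)$, we conclude that

$$
\|u\|_G+\|v\|_G\le\|g\|_G+2\beta .
$$

Finally, $2\beta<\delta/4$. ∎

## Appendix C: Single-Pass Bound Proofs

**Proof of Lemma 3.2.** Put $e'=e+B\epsilon$. Suppose $x$ is assigned to an existing list member. At that moment $z_m$ precedes $x$ in the old order, so

$$
f(z_m)-f(z_0)\le\Delta(z_m)\le2\Delta(x)+e.
$$

By (4),

$$
|\Delta(x)-\Delta(\operatorname{rep}(x))|\le0.2\,\Delta(x)+0.1\,e'.
$$

This also holds when $\operatorname{rep}(x)=x$. If $x$ precedes $x'$ in the new order, then $\Delta(\operatorname{rep}(x))\le\Delta(\operatorname{rep}(x'))$. Therefore

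$$
0.8\,\Delta(x)-0.1\,e'\le1.2\,\Delta(x')+0.1\,e',
$$

which gives $\Delta(x)\le1.5\,\Delta(x')+e'/4$. ∎

**Proof of Lemma 3.3.** After the first point enters the list, $G$ is empty and $\Psi=1$. Suppose $m$ further insertions occur. Each either adds an edge at one end or splits an edge in two. By Lemma B.3, neither $\Psi$ nor $Z(G)$ ever decreases. In particular, the $G$-norm of a fixed vector never increases.

Call an insertion *expanding* if it multiplies $\Psi$ by more than $1+\eta$. An insertion at an end adds an edge of $G$-norm greater than $\delta$, so it is expanding by Lemma B.2.

Consider the quantity

$$
\Lambda=\sum_{g\in G}\max\{\|g\|_G-\delta/2,\,0\}.
$$

It starts at zero and stays nonnegative. Each summand is at most one, so an expanding insertion increases $\Lambda$ by at most two.

Any other insertion replaces an edge $g$ by edges $u,v$. By step 3, both have norm greater than $\delta$ with respect to the old family $G$. By (9), their two summands total at most

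$$
\|u\|_G+\|v\|_G-\delta\le(\|g\|_G-\delta/2)-\delta/4.
$$

Such an insertion therefore decreases $\Lambda$ by at least $\delta/4=1/40$.

It follows that at least $m/81$ insertions are expanding. For the final family $G$,

$$
\log\Psi(G)\ge\frac m{81}\log(1+\eta)\ge\kappa m. \tag{12}
$$

Let $A$ be the Gram matrix of $G$. Cauchy–Schwarz and the expansion of a determinant in principal minors give

$$
\Psi(G)^2\le\sum_{I\subset G}\kappa^{|I|}\ \sum_{I\subset G}\kappa^{-|I|}\operatorname{vol}(I)^2
=(1+\kappa)^m\det(I_m+A/\kappa). \tag{13}
$$

Let $K$ be the kernel matrix of the $m+1$ list members. Then $A=\epsilon^{-2}EKE^\top$, where $E$ is the matrix of consecutive differences and $\|E\|\le2$. Hence

$$
\det(I_m+A/\kappa)=\det\Big(I_{m+1}+\frac{K^{1/2}E^\top EK^{1/2}}{\kappa\epsilon^2}\Big)
\le\det\Big(I_{m+1}+\frac{4K}{\kappa\epsilon^2}\Big).
$$

Combining this with (12) and (13) gives $\kappa m/2\le\gamma_{m+1}(\kappa\epsilon^2/4)$. By (3), $m+1\le\Gamma(\epsilon)$. ∎

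## Appendix D: Simple Regret Bound Proofs

**Proof of Theorem 3.5.** The initial order is $2B$-accurate. If the order before pass $j$ is $4B2^{-j}$-accurate, Lemma 3.2 makes it $\frac54B2^{-j}$-accurate. By induction, the order after pass $j$ is $2B2^{-j}$-accurate. Thus $\Delta(\hat x)\le2B\epsilon$. For an $\epsilon$-net, we also have $\min_Yf\le f^*+B\epsilon$.

By Lemma 3.3 and the monotonicity of $\Gamma$, each pass inserts at most $\Gamma(\epsilon)$ points. Each insertion takes at most $\lceil\log_2\Gamma(\epsilon)\rceil$ comparisons.

Now suppose $w_D<\kappa\epsilon/4$, and put $\lambda=\kappa\epsilon^2/4$, so that $w_D^2/\lambda<\kappa/4$. If $n\ge2$ satisfies the inequality in (3), Lemma A.1 gives

$$
\frac n2\le\frac D\kappa\log\Big(1+\frac n{D\lambda}\Big)+\frac n4 .
$$

With $u=n/D$, this implies $u\le(4/\kappa)\big(\log(1+u)+\log(1/\lambda)\big)$. Hence $u=O(J)$ and $\Gamma(\epsilon)=O(DJ)$. ∎

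**Proof of Theorem 3.6.** We first show that $w_{n+1}\le\epsilon_0$, by a standard argument. Run the given algorithm on the zero function. Let $V$ be the span of the features of its queries and its output, so that $\dim V\le n+1$.

Take any $x$ for which the component $r$ of $\varphi(x)$ orthogonal to $V$ is nonzero. The function $-r/\|r\|$ has norm one and vanishes at all the queries and at the output. The algorithm therefore behaves on it as it does on zero. Its value at $x$ is $-\|r\|$, so $\|r\|\le\epsilon_0$. This proves the claim.

Let $\epsilon$ be the smallest integer power of two exceeding $4\epsilon_0/\kappa$. If $\epsilon\ge1$, any point has regret at most $2\|f\|=O(\|f\|\epsilon_0)$. Otherwise apply Theorem 3.5 to an $\epsilon$-net with $D=n+1$, noting that $J\le J_0$. ∎

**Proof of Corollary 3.7.** For part 1, the linear kernel has $w_D=0$.

For part 2, take $k(x,x')=x^\top x'/D$ and $Y=X$. Then $w_D=0$ and $\|f\|\le DW$. Choose $J=O(\log(2DW))$ with $2DW2^{-J}<1$. The gap of the output is an integer smaller than one, so it is zero.

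For part 3, the SE kernel has features $e^{-\|x\|^2/2l^2}x^a/(l^{|a|}\sqrt{a!})$ indexed by multi-indices $a$. Put $u=\|x\|^2/l^2\le d/l^2$. The features of degree at least $p$ have total squared norm

$$
e^{-u}\sum_{j\ge p}u^j/j!\le(d/l^2)^p/p!.
$$

Hence $w_D<\kappa2^{-J}/4$ for some $D=O((J/\log(2J))^d)$. Theorem 3.5 then uses $O(J^{d+2})$ comparisons, which gives the simple regret bound. For the cumulative regret, take $J=\lceil\log_2T\rceil$ and compare $\hat x$ with itself in any remaining rounds. Each earlier round costs at most $2B$. ∎

## Appendix E: Proof of Smoothness Effect

Positive rescaling of $f$ does not change the answers, so we assume $B=1$. Write $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$ and $p=\lceil\nu\rceil$.

**Lemma E.1.** Let $Q\subset[0,1]^d$ be a cube of side $\rho$, let $Y'\subset Q$ be finite, and let $L\ge2$. There is a procedure that orders $Y'$ with at most $C\log^3L$ comparisons, whatever $f$ is. If $\operatorname{osc}_Qf\le L\rho^\nu$, the order is $C\rho^\nu$-accurate. The constant $C$ does not depend on $L$.

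*Proof.* Let $x_0$ be the lower corner of $Q$. Let $\mu(x)$ be the vector of the $D_0$ monomials of degree at most $p$ in $(x-x_0)/\rho$. By Lemma A.2, the functional $f\mapsto f(x)-\Pi_Qf(x)$ is represented by some $r_x\in\mathcal H$ with $\|r_x\|\le C_1\rho^\nu$. Define

$$
\psi(x)=\Big(\frac{\mu(x)}{\sqrt{2D_0}},\ \frac{r_x}{\sqrt2\,C_1L\rho^\nu}\Big).
$$

Then $\|\psi(x)\|\le1$, and the kernel $\langle\psi(x),\psi(x')\rangle$ on $Y'$ has $w_{D_0}<1/L$.

Let $\epsilon$ be the smallest integer power of two that is at least $4/(\kappa L)$. If $\epsilon\ge1$, then $L\le8/\kappa$ and any order satisfies the claim. Otherwise run Algorithm 1 with this kernel and $2^{-J}=\epsilon$. Since $J\le\log_2L$, Theorem 3.5 bounds the number of comparisons by $C\log^3L$.

Suppose now that $\operatorname{osc}_Qf\le L\rho^\nu$. The polynomial $\Pi_Qf-f(x_0)$ is bounded by $(L+C_1)\rho^\nu$ on $Q$, so its coefficients with respect to $\mu$ are at most $CL\rho^\nu$. Consequently $f(x)-f(x_0)=\langle\theta,\psi(x)\rangle$ with $\|\theta\|\le CL\rho^\nu$. Subtracting a constant changes neither the answers nor the gaps. By Theorem 3.5, the order is $2\|\theta\|\epsilon$-accurate, and $2\|\theta\|\epsilon\le C\rho^\nu$. ∎

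**Proof of the upper bound in Theorem 4.1.** Let $h\le1/2$ be an integer power of two and let $Y$ be an $h^\nu$-net. Use the nested dyadic partitions of $[0,1]^d$, and call the cubes of side $h$ *cells*.

For each $n\in\{1,2,4,\dots,1/h\}$ and each dyadic cube $Q$ of side $nh$, perform the following steps. The constants $C_2\ge2$ and $C_3$ are fixed below.

1. Order $Y\cap Q$ by Lemma E.1 with $L=C_2n^{dp+1}$.
2. Keep the first $\lceil C_3n^{d-1/p}\rceil$ distinct cells that appear in this order, or all of them if there are fewer.
3. In each kept cell, order the points of $Y$ by Lemma E.1 with $L=(2n)^{\nu+1}$. The first point becomes a finalist.

The output is the best finalist, which is found with one further comparison per finalist.

*Number of comparisons.* There are $(nh)^{-d}$ cubes of side $nh$, and $d-1/p\ge0$. The total is therefore at most

$$
C\sum_{n=1,2,4,\dots}(nh)^{-d}\,n^{d-1/p}\log^3(2n)\le Ch^{-d}. \tag{14}
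$$

*Accuracy.* Let $y^*$ minimize $f$ over $Y$, and let $Q_0$ be its cell. Choose the smallest $n\in\{1,2,4,\dots\}$ such that

$$
\operatorname{osc}_{Q_0}f\le(2n)^{\nu+1}h^\nu. \tag{15}
$$

Since $\operatorname{osc}_{Q_0}f\le2$, we have $n\le1/h$. Let $Q\supset Q_0$ be the dyadic cube of side $\rho=nh$. Put

$$
P=\Pi_Qf-f(y^*),\qquad S=\sup_Q|P|.
$$

By (15) and Lemma A.2, $|P|\le Cn\rho^\nu$ on $Q_0$. The Remez inequality (7) gives $S\le Cn^{dp+1}\rho^\nu$. Hence

$$
\operatorname{osc}_Qf\le2S+2C_1\rho^\nu\le C_2n^{dp+1}\rho^\nu
$$

for a suitable $C_2$. The order in step 1 is therefore $C\rho^\nu$-accurate. Every point $y$ up to and including $y^*$ in this order satisfies $0\le f(y)-f(y^*)\le C\rho^\nu$, and so

$$
|P(y)|\le C\rho^\nu. \tag{16}
$$

Let $N$ be the number of cells containing such a point. We claim that $N\le C_3n^{d-1/p}$ for a suitable $C_3$. If $n<\max\{2,4C_1\}$, this follows from $N\le n^d$.

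Otherwise, the minimality of $n$ gives $\operatorname{osc}_{Q_0}f>n^{\nu+1}h^\nu=n\rho^\nu$. Thus

$$
2S\ge(n-2C_1)\rho^\nu\ge n\rho^\nu/2,
$$

and (16) becomes $|P(y)|\le CS/n$. Cells have side $\rho/n$ and $\|\nabla P\|\le CS/\rho$ on $Q$. Hence $|P|\le CS/n$ throughout these $N$ cells. Applying (7) to their union gives

$$
S\le(4d\,n^d/N)^p\,CS/n.
$$

Since $S>0$, this proves the claim.

The cell $Q_0$ is therefore kept in step 2. By (15) and Lemma E.1, its finalist has value at most $f(y^*)+Ch^\nu$. Also $f(y^*)\le f^*+h^\nu$. Choosing the smallest $h$ for which the bound (14) is at most $T$ gives $s_T\le CT^{-\nu/d}$. If no such $h$ exists, then $T$ is bounded by a constant and any output will do. ∎

**Proof of the upper bound in Theorem 4.2.** Run the preceding algorithm with budget $T_0=\lceil T^{d/(\nu+d)}\rceil$, and then compare its output with itself. This gives

$$
R_T\le2T_0+CT\,T_0^{-\nu/d}\le CT^{d/(\nu+d)}. \qquad ∎
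$$

**Proof of the lower bounds in Theorems 4.1 and 4.2.** Ties are resolved by a fixed rule that does not depend on $f$. Runs on different objectives are coupled by using the same random seed.

Fix a smooth function with values in $[-1,0]$, minimum $-1$, and support in the open unit cube. For a cube $Q$ of side $\rho\le1$, rescale this function to $Q$ and multiply it by $c_0\rho^\nu$. Call the result $b_Q$. A change of variables in the Fourier norm shows that $\|b_Q\|\le1/2$ if the constant $c_0$ is small enough.

Divide $[1/2,1]^d$ into $N=n^d$ cubes $Q_1,\dots,Q_N$ of side $1/(2n)$. Put $a_0=c_02^{-\nu}$ and $a=a_0n^{-\nu}$, so that $\min b_{Q_j}=-a$.

*Simple regret.* This is the argument of [3]. Choose the smallest $n$ with $N\ge4T+2$. On the zero function, the algorithm queries or outputs at most $2T+1$ points. Some cube $Q_j$ therefore has its interior missed with probability at least $1/2$. On that event, the run on $b_{Q_j}$ is identical and has regret $a$. Hence the expected regret is at least $a/2\ge cT^{-\nu/d}$.

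*Cumulative regret.* Take $n=\lceil T^{1/(\nu+d)}\rceil$ and define

$$
f_0=b_{[0,1/2]^d},\qquad f_j=\tfrac12n^{-\nu}f_0+b_{Q_j}\quad(1\le j\le N).
$$

All these functions have norm at most one. Outside the interior of $Q_j$, the function $f_j$ is a fixed positive multiple of $f_0$. The runs on $f_0$ and $f_j$ therefore agree until that interior is queried, even when complete rankings are revealed.

Under $f_0$, each queried point in $[1/2,1]^d$ contributes $a_0/2$ to $R_T$. Either the expected regret on $f_0$ is at least $a_0N/4$, or the expected number of such points is less than $N/2$.

In the second case, some $Q_j$ has its interior missed with probability at least $1/2$. On that event, every point queried under $f_j$ has value at least $-a/2$, whereas $\min f_j=-a$. The expected regret on $f_j$ is then at least $Ta/4$.

In both cases, the worst-case expected regret is at least

$$
\frac{a_0}4\min\{n^d,\ Tn^{-\nu}\}\ge cT^{d/(\nu+d)}. \qquad ∎
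$$
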